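# The Attainable Large Deviation Principles of Controlled Processes, with Applications to Non-Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A controller samples several i.i.d. sources in sequence, using an arbitrary history-dependent policy. We determine all the rate functions with which the sample mean can satisfy a large deviation principle. Apart from a growth condition, a function occurs if and only if each of its tangent planes is tangent to the Cramér function of some stationary policy. The criterion also holds for irreducible controlled Markov chains, and extends to empirical distributions. It yields the maximal decay rate that a single policy can achieve for a non-convex set, a problem left open by Shimkin. In dimension one, both the rate and the policy are explicit. In dimension two, a non-convex rate function can be infinitely better than every convex one.

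## 1 Introduction

Cramér's theorem assigns one rate function to an i.i.d. source. Suppose instead that several sources are available, and that a controller picks the next one in view of the samples drawn so far. The rate function of the sample mean $\overline X_n$ then depends on the policy, and may fail to exist.

Shimkin [14] studied the two ends of its range. He showed that stationary policies give the slowest decay of $P\{\overline X_n\in\Gamma\}$, and also the fastest decay when $\Gamma$ is convex. For non-convex sets he showed that history-dependent policies can do much better. He asked for tight bounds in that case, for policies attaining them, and for extensions to empirical distributions and controlled Markov processes.

These are parts of one question: *which large deviation principles can a controller produce?* Its answer determines the extremal rate for any one set, and also every trade-off between the rates of different sets. For the model of [14], we prove the following.

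> Let $I:\mathbb R^d\to[0,\infty]$ be lower semi-continuous and not identically infinite. Then $I$ is the rate function of $\overline X_n$ under some policy if and only if $I$ is superlinear and every tangent plane of $I$ is a tangent plane of the rate function of some stationary policy.

A tangent plane is an affine function that touches $I$ from below, to first order, at some point. The stationary policy and its point of tangency may change from plane to plane. No convexity or continuity is assumed.

The theorem is proved for a general controlled process with values in a Hilbert space (Theorem 4.1). Section 6 derives the tight lower bound for arbitrary sets and computes it for all closed subsets of the line. Section 7 applies the theorem to controlled Markov chains, to empirical distributions on Polish spaces, and to martingales with bounded increments.

Throughout, a policy is one rule used for all time. Choosing a different policy for each horizon $n$ is a different problem. For convex sets the two problems have the same answer [14]. For non-convex sets, the horizon-dependent rate may be out of reach of every single policy (Example 6.3).

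For Markov decision processes, the attainable limits of state-action frequencies are classical (Derman [6]). Exponential upper bounds valid for general policies appear in Altman and Zeitouni [1] and Mannor and Tsitsiklis [11]. Franchini [8] computes the rate functions of given urn policies, and Wang, Tzeng and Proutiere [18] bound those of given bandit algorithms. The non-convex problem has mostly been pursued in its hypothesis testing form with a known horizon. There, Nitinawarat, Atia and Veeravalli [12] gave bounds, and Komiyama, Tsuchiya and Honda [10] and Vijayan [17] expressed the exponent as the value of a game. We know of no earlier description of the set of attainable rate functions.

Several ideas in the proof have known ancestors. The tangent condition is an exponential-scale counterpart of Blackwell's approachability condition [3], whose necessity was studied by Spinat [15]. It is also a viscosity inequality for a Hamilton–Jacobi equation, a familiar object in large deviations [7]. Steering by an inf-convolution is taken from nonsmooth control [4]. These ideas give upper bounds on probabilities. To obtain a full large deviation principle, we combine steering with a randomized pursuit that places the prescribed probability at each point.

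Regarding notation, $\mathbb H$ is a real separable Hilbert space with norm $|\cdot|$; on a first reading one may take $\mathbb H=\mathbb R^d$. The Legendre transform of $f$ is $f^*$. The interior and closure of a Borel set $\Gamma$ are $\Gamma^o$ and $\overline\Gamma$.

## 2 The Controlled Model

Let $\mathcal Z$ be a countable set of states and $\mathcal U$ a standard Borel space of actions. At time $n\ge1$ the controller chooses $u_n\in\mathcal U$. A pair $(X_n,Z_n)\in\mathbb H\times\mathcal Z$ is then drawn from a fixed transition kernel which depends only on $(Z_{n-1},u_n)$. Put $S_n=X_1+\dots+X_n$ and $\overline X_n=S_n/n$.

A *policy* $\pi$ chooses each action measurably from the past, possibly at random. It may remember its own coin tosses. This adds no generality, since the conditional laws of the actions given the observed history define a policy which induces the same process. We write $\mathbb P^\pi_z$ and $E^\pi_z$ when $Z_0=z$, and omit $z$ for the given initial state. The past up to time $n$, including coin tosses, is denoted by $\mathcal F_n$.

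**Assumption A.** There is a compact, convex, symmetric subset $K$ of the unit ball whose gauge $\|x\|_K=\inf\{t>0:x\in tK\}$ satisfies
$$\psi(t):=\sup_{z,\pi}\log E_z^\pi e^{t\|X_1\|_K}<\infty\qquad\text{for all }t\ge0.$$

Note that $|x|\le\|x\|_K$. Successive conditioning gives
$$E^\pi_z e^{t\|S_m\|_K}\le e^{m\psi(t)}.\tag{2.1}$$

**Assumption B.** For each $\lambda\in\mathbb H$, the limits
$$\underline\Lambda(\lambda)=\lim_{m\to\infty}\frac1m\log\inf_\pi E_z^\pi e^{\langle\lambda,S_m\rangle},\qquad
\overline\Lambda(\lambda)=\lim_{m\to\infty}\frac1m\log\sup_\pi E_z^\pi e^{\langle\lambda,S_m\rangle}$$
exist uniformly in $z$ and do not depend on $z$.

Both assumptions are in force throughout. We write $I_0=\overline\Lambda^{\,*}$.

The *i.i.d. model* of [14] has one state, $\mathbb H=\mathbb R^d$, and finitely many sources $P_u$ with finite logarithmic moment generating functions $\Lambda_u$. Assumption A holds with $K$ the unit ball. Successive conditioning gives Assumption B, with
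$$\underline\Lambda=\min_u\Lambda_u,\qquad\overline\Lambda=\max_u\Lambda_u.$$
A stationary policy draws the actions independently from a probability vector $q$. Its rate function is $\Lambda_q^*$, where $\Lambda_q=\log\sum_uq_ue^{\Lambda_u}$.

A lower semi-continuous function $I:\mathbb H\to[0,\infty]$ is called *attainable* if some policy $\pi$ satisfies, for every Borel set $\Gamma$,
$$-\inf_{\Gamma^o}I\le\liminf_{n\to\infty}\frac1n\log\mathbb P^\pi\{\overline X_n\in\Gamma\}\le\limsup_{n\to\infty}\frac1n\log\mathbb P^\pi\{\overline X_n\in\Gamma\}\le-\inf_{\overline\Gamma}I.\tag{2.2}$$

## 3 Preliminaries

This section collects three facts, proved by standard methods.

**Lemma 3.1**

(i) *The functions $\underline\Lambda$ and $\overline\Lambda$ are continuous, vanish at $0$, and are bounded in absolute value by $\psi(|\lambda|)$. The function $\overline\Lambda$ is convex.*

(ii) *$I_0(x)\ge t\|x\|_K-\psi(t)$ for all $t\ge0$. In particular, $I_0$ is non-negative and has compact level sets.*

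(iii) *For every $k\ge1$ there is an $m$ with the following property. For each $z$ and each $|\lambda|\le k$ one can choose a policy $\pi$, measurably in $\lambda$, such that*
$$E_z^\pi e^{\langle\lambda,S_m\rangle-m\underline\Lambda(\lambda)}\le e^{m/(2k)}.$$

**Proof:** Let $\|\lambda\|_*=\max_{x\in K}\langle\lambda,x\rangle\le|\lambda|$. The functions $\lambda\mapsto m^{-1}\log E_z^\pi e^{\langle\lambda,S_m\rangle}$ are convex. By (2.1) and Jensen's inequality, they are bounded in absolute value by $\psi(\|\lambda\|_*)$. On each ball of the seminorm $\|\cdot\|_*$ they therefore have a common Lipschitz constant for that seminorm. The bound and the Lipschitz constant pass to $\underline\Lambda$ and $\overline\Lambda$, and convexity passes to $\overline\Lambda$. This gives (i).

For (ii), restrict the supremum defining $I_0$ to $\|\lambda\|_*\le t$. For (iii), the ball $\{|\lambda|\le k\}$ is totally bounded for $\|\cdot\|_*$, by the Arzelà–Ascoli theorem. It suffices to apply Assumption B at the points of a fine finite net. $\square$

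An arbitrary policy need not satisfy (2.2), but it always has an *upper rate function*
$$I_\pi(x)=\lim_{\delta\downarrow0}\,\liminf_{n\to\infty}-\frac1n\log\mathbb P^\pi\{|\overline X_n-x|<\delta\}.$$

**Lemma 3.2** *The function $I_\pi$ is lower semi-continuous and not identically infinite, and $I_\pi\ge I_0$. If (2.2) holds, then $I_\pi=I$. For every bounded closed set $C$ and every $\lambda$,*
$$\limsup_{n\to\infty}\frac1n\log E^\pi\big[e^{\langle\lambda,S_n\rangle};\overline X_n\in C\big]\le\sup_{y\in C}\{\langle\lambda,y\rangle-I_\pi(y)\}.\tag{3.1}$$

**Proof:** Semi-continuity is immediate from the definition, and $I_\pi\ge I_0$ follows from Chebyshev's inequality. Applying (2.2) to small balls gives $I_\pi=I$.

By (2.1), $\mathbb P^\pi\{\overline X_n\notin LK\}\le e^{n(\psi(1)-L)}$. To obtain (3.1), cover the compact set $C\cap LK$ by finitely many small balls and let $L\to\infty$. Taking $\lambda=0$ and $C=LK$, with $L$ large, shows that $I_\pi\not\equiv\infty$. $\square$

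The next lemma says that the bound $I_0$ can be met at any one point. In the i.i.d. model it is contained in [14, Section 4].

**Lemma 3.3** *Suppose $I_0(x)<\infty$. There are positive numbers $\epsilon_m\to0$ such that, for every $m\ge1$ and every $z$, some policy satisfies*
$$\mathbb P_z^\pi\{|\overline X_m-x|<\epsilon_m\}\ge e^{-m(I_0(x)+\epsilon_m)}.$$

**Proof:** Define
$$p_m(x,\epsilon)=\inf_z\sup_\pi\mathbb P_z^\pi\{|\overline X_m-x|<\epsilon\},\qquad J(x)=\lim_{\epsilon\downarrow0}\limsup_{m\to\infty}-\frac1m\log p_m(x,\epsilon).$$
The function $J$ is lower semi-continuous. It is also convex: running two policies in succession gives, for $0<\theta<1$ and large $m$,
$$p_m(\theta x+(1-\theta)x',2\epsilon)\ge p_{\lfloor\theta m\rfloor}(x,\epsilon)\,p_{m-\lfloor\theta m\rfloor}(x',\epsilon).$$
Chebyshev's inequality gives $J^*\le\overline\Lambda$.

Let $\overline\Lambda$ be Gâteaux differentiable at $\lambda$, with gradient $y$. Take arbitrary states $z_m$, and policies $\pi_m$ with $m^{-1}\log E_{z_m}^{\pi_m}e^{\langle\lambda,S_m\rangle}\to\overline\Lambda(\lambda)$. Let $Q_m$ be the corresponding law tilted by $e^{\langle\lambda,S_m\rangle}$. For every $\eta\in\mathbb H$,
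$$\limsup_{m\to\infty}\frac1m\log E_{Q_m}e^{t\langle\eta,S_m\rangle}\le\overline\Lambda(\lambda+t\eta)-\overline\Lambda(\lambda)=t\langle\eta,y\rangle+o(t).$$
Hence $\langle\eta,\overline X_m\rangle\to\langle\eta,y\rangle$ in $Q_m$-probability. By (2.1), $Q_m\{\overline X_m\in LK\}\to1$ for large $L$. The weak and norm topologies agree on the compact set $LK\cup\{y\}$, so $\overline X_m\to y$ in $Q_m$-probability. Undoing the tilt gives $J(y)\le\langle\lambda,y\rangle-\overline\Lambda(\lambda)$, and therefore $J^*(\lambda)=\overline\Lambda(\lambda)$.

A continuous convex function on a separable Banach space is Gâteaux differentiable on a dense set (Mazur's theorem, see [13]). The convex function $J^*$ is finite and locally bounded above, hence continuous. Thus $J^*=\overline\Lambda$ everywhere, and $J=I_0$.

A diagonal choice now gives $\epsilon_m$ for all large $m$. For the remaining $m$, a sufficiently large $\epsilon_m$ works by (2.1). $\square$

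## 4 Attainable Rate Functions – The Criterion

A vector $\lambda$ is a *subgradient* of $I$ at $x$ if $I(x)<\infty$ and
$$I(y)\ge I(x)+\langle\lambda,y-x\rangle-o(|y-x|)\qquad\text{as }y\to x.$$
The affine function $y\mapsto I(x)+\langle\lambda,y-x\rangle$ is then a *tangent plane* of $I$.

A lower semi-continuous function $I:\mathbb H\to[0,\infty]$, not identically infinite, is called *admissible* if it satisfies the following two conditions:

(a) $I\ge I_0$.

(b) $\langle\lambda,x\rangle-I(x)\ge\underline\Lambda(\lambda)$ whenever $\lambda$ is a subgradient of $I$ at $x$.

**Theorem 4.1**

(i) *For every policy $\pi$, the function $I_\pi$ is admissible.*

(ii) *Every admissible function is attainable.*

*Consequently, a function is attainable if and only if it is admissible.*

Before the proof, we derive the form stated in the introduction.

**Corollary 4.1** *In the i.i.d. model, let $I:\mathbb R^d\to[0,\infty]$ be lower semi-continuous and not identically infinite.*

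(i) *$I$ is attainable if and only if $I(x)/|x|\to\infty$ as $|x|\to\infty$ and each tangent plane of $I$ is a tangent plane of some $\Lambda_q^*$.*

(ii) *If $I$ is convex, it is attainable if and only if $\underline\Lambda\le I^*\le\overline\Lambda$.*

**Proof:** Condition (a) says that $I^*\le\overline\Lambda$, and it implies superlinearity. If $I$ is superlinear, the supremum defining $I^*(\lambda)$ is attained, and $\lambda$ is a subgradient at any maximizer. Admissibility is therefore equivalent to superlinearity together with the condition
$$\underline\Lambda(\lambda)\le\langle\lambda,x\rangle-I(x)\le\overline\Lambda(\lambda)$$
for every subgradient $\lambda$ at every $x$.

The plane $\langle\lambda,\cdot\rangle-c$ is tangent to $\Lambda_q^*$ exactly when $c=\Lambda_q(\lambda)$. As $q$ varies, these values fill the interval $[\underline\Lambda(\lambda),\overline\Lambda(\lambda)]$. This proves (i). For convex $I$, the middle term above equals $I^*(\lambda)$, which proves (ii). $\square$

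**Proof of Theorem 4.1(i):** By Lemma 3.2, only (b) remains. Let $\lambda$ be a subgradient of $I_\pi$ at $x$, and put $a=\langle\lambda,x\rangle-I_\pi(x)$. We follow the probability near $x$ for a short additional time.

Fix $\epsilon\in(0,1)$, and let $A_n=\{|\overline X_n-x|<\epsilon^2\}$. For infinitely many $n$,
$$\mathbb P^\pi(A_n)\ge e^{-n(I_\pi(x)+\epsilon^2)}.\tag{4.1}$$
Put $m=\lceil\epsilon n\rceil$, $\xi=S_{n+m}-S_n$ and $L=\psi(|\lambda|+1)-\underline\Lambda(\lambda)+1$. By (2.1),
$$E^\pi\big[e^{\langle\lambda,\xi\rangle};|\xi|>Lm\mid\mathcal F_n\big]\le e^{m(\underline\Lambda(\lambda)-1)}.$$
Assumption B therefore gives, uniformly over the past,
$$E^\pi\big[e^{\langle\lambda,\xi\rangle};|\xi|\le Lm\mid\mathcal F_n\big]\ge e^{m\underline\Lambda(\lambda)-o(m)}.\tag{4.2}$$

Let $C$ be the closed ball of radius $(1+2L+2|x|)\epsilon$ around $x$. For large $n$, the event $A_n\cap\{|\xi|\le Lm\}$ implies $\overline X_{n+m}\in C$. By (4.1) and (4.2), along a subsequence,
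$$E^\pi\big[e^{\langle\lambda,S_{n+m}\rangle};\overline X_{n+m}\in C\big]\ge\exp\big\{n\big(a-(1+|\lambda|)\epsilon^2+\epsilon\underline\Lambda(\lambda)\big)-o(n)\big\}.$$
On the other hand, the subgradient property gives $\sup_C\{\langle\lambda,y\rangle-I_\pi(y)\}\le a+o(\epsilon)$. Comparison with (3.1) yields
$$a-(1+|\lambda|)\epsilon^2+\epsilon\underline\Lambda(\lambda)\le(1+\epsilon)(a+o(\epsilon)).$$
Subtract $a$, divide by $\epsilon$, and let $\epsilon\downarrow0$. The result is $\underline\Lambda(\lambda)\le a$. $\square$

**Remarks:**

1. Condition (a) is the upper bound of [14, Theorem 4.1]. The theorem shows that the local condition (b) is the only other restriction.
2. Taking $\lambda=0$ in (b) shows that every finite local minimum of an admissible function is a zero. In particular, an admissible function has a zero, since its level sets are compact.
3. Every policy can be replaced by one which has the same upper rate function and satisfies a full large deviation principle.

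## 5 Attainable Rate Functions – Construction of a Policy

Fix an admissible function $I$ and a point $y_0$ with $I(y_0)=0$. The construction has three steps. Condition (b) gives a steering rule which keeps all probabilities small enough. Condition (a) is then used to make the probability large enough at one chosen point. Finally, the chosen point is randomized.

We begin by regularizing $I$. Let $\rho(w)=\sqrt{1+|w|^2}-1$, and for integers $k\ge1$ define
$$I_k(x)=\min_y\{I(y)+k\rho(x-y)\}.\tag{5.1}$$
The minimum is attained because $I$ has compact level sets.

**Lemma 5.1**

(i) *$I_k$ is $k$-Lipschitz, and $0\le I_k\le I_{k+1}\le\min\{I,\frac{k+1}kI_k\}$.*

(ii) *$\inf_CI_k\uparrow\inf_CI$ for every closed set $C$.*

(iii) *The minimizers in (5.1) lie in a compact set $Y_k$ independent of $x$. If $y$ is a minimizer and $\lambda=k\nabla\rho(x-y)$, then $|\lambda|\le k$ and*
$$\langle\lambda,x\rangle-I_k(x)\ge\langle\lambda,y\rangle-I(y)\ge\underline\Lambda(\lambda).\tag{5.2}$$
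*Moreover, $I_k(x')\le I_k(x)+\langle\lambda,x'-x\rangle+o(|x'-x|)$ as $x'\to x$.*

**Proof:** Part (i) follows directly from (5.1).

For (ii), suppose $x_k\in C$ and $I_k(x_k)\le c<\infty$ for all $k$. The minimizers $y_k$ satisfy $I(y_k)\le c$ and $\rho(x_k-y_k)\le c/k$. A subsequence of them converges to a point of $C$ at which $I\le c$.

For (iii), comparison with $y_0$ gives $I(y)\le k|y-y_0|$. By (a) and Lemma 3.1(ii), it follows that $\|y\|_K\le k|y_0|+\psi(k+1)$. Since $\rho$ is smooth, $\lambda$ is a subgradient of $I$ at $y$. Condition (b) gives the second inequality in (5.2). The first follows from $\langle\nabla\rho(w),w\rangle\ge\rho(w)$. For the last assertion, use the same $y$ in (5.1) at $x'$. $\square$

Write $V_k(n)=nI_k(\overline X_n)$.

**Proposition 5.1** *For each $k$ there is a constant $C_k\ge1$ with the following property. From any time $n\ge1$, the controller can continue so that*
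$$E\big[e^{V_k(N)}\mid\mathcal F_n\big]\le C_k\,e^{N/k}\,e^{V_k(n)}\qquad\text{for all }N\ge n.$$

This continuation will be called *steering at level $k$*.

**Proof:** Take $m$ from Lemma 3.1(iii), and divide the time after $n$ into blocks of length $m$. At the start $j$ of a block, choose $y$ and $\lambda$ as in Lemma 5.1(iii), with $x=\overline X_j$. A minimizer of a jointly lower semi-continuous function over a compact set can be chosen measurably [2, Proposition 7.33]. During the block, use the policy which Lemma 3.1(iii) assigns to $(Z_j,\lambda)$.

Put $\rho_j(w)=\sqrt{j^2+|w|^2}-j$. Then
$$V_k(j)=jI(y)+k\rho_j(S_j-jy),\qquad\lambda=k\nabla\rho_j(S_j-jy).$$
The function $\rho_j$ decreases with $j$. It is $1$-Lipschitz, and its gradient is $(1/j)$-Lipschitz.

For $1\le l\le m$, let $\xi=S_{j+l}-S_j$ and $\zeta=|\xi|+m\max_{y'\in Y_k}|y'|$. Using the same $y$ at time $j+l$, and then (5.2), gives
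$$\begin{aligned}V_k(j+l)-V_k(j)&\le lI(y)+\langle\lambda,\xi-ly\rangle+\Delta\\&\le\langle\lambda,\xi\rangle-l\underline\Lambda(\lambda)+\Delta,\end{aligned}\tag{5.3}$$
where $\Delta=k\min\{\zeta^2/j,\,2\zeta\}$.

Since $e^\Delta-1\le(k/j)\zeta^2e^{2k\zeta}$, Lemma 3.1(iii) and (2.1) imply
$$E\big[e^{V_k(j+m)-V_k(j)}\mid\mathcal F_j\big]\le e^{m/(2k)}+c/j,$$
with $c$ independent of $j$ and of the past. The right side is at most $e^{m/k}$ once $j$ exceeds some $j_0$. At most $j_0$ blocks start earlier, and there is at most one incomplete block before time $N$. By (5.3) and (2.1), each of these contributes a bounded factor. Multiplying the bounds proves the proposition. $\square$

Define $F_k=(1-1/k)I_k$. These functions increase with $k$, and $\inf_CF_k\uparrow\inf_CI$ for every closed $C$. By Chebyshev's inequality, the upper bound in (2.2) therefore follows from
$$\limsup_{n\to\infty}\frac1n\log E^\pi e^{nF_k(\overline X_n)}\le0\qquad\text{for every }k.\tag{5.4}$$

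**Proposition 5.2** *Suppose $I(x)<\infty$. There is a policy $\pi$ which satisfies (5.4) and, for every $\delta>0$,*
$$\liminf_{n\to\infty}\frac1n\log\mathbb P^\pi\{|\overline X_n-x|<\delta\}\ge-I(x).\tag{5.5}$$

**Proof:** The policy pursues $x$ until a random time $\tau$, and steers afterwards.

*The pursuit.* Divide time into blocks of lengths $1,2,3,\dots$, so that block $b$ ends at $t_b=b(b+1)/2$. In block $b$, use the policy of Lemma 3.3 for the current state. The block is *passed* if its own sample mean lies within $\epsilon_b$ of $x$ and an auxiliary coin shows heads. Since $I(x)\ge I_0(x)$, the coin can be biased, according to the state at the start of the block, so that the conditional probability of passing is exactly
$$e^{-b(I(x)+\epsilon_b)}.$$
Let $\tau$ be the end of the first block which is not passed.

Put $d_b=\sum_{i\le b}i\epsilon_i$, so that $d_b=o(t_b)$. For $t_b<n\le t_{b+1}$, the event $\{\tau\ge n\}$ says that the first $b$ blocks were passed. Hence
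$$\mathbb P\{\tau\ge n\}=e^{-t_bI(x)-d_b},\qquad|S_{t_b}-t_bx|\le d_b\ \text{ on }\{\tau\ge n\}.\tag{5.6}$$
Given this event, (2.1) shows that $|S_n-S_{t_b}|\le(b+1)\psi(1)+1$ with probability at least $1/2$. Since $b=O(\sqrt n)$, this proves (5.5), whatever is done after $\tau$.

Next, Lemma 5.1(i) gives $V_k(n)\le nI(x)+k|S_n-nx|$. By (5.6) and (2.1), for each fixed $k$,
$$E\big[e^{V_k(n)};\tau\ge n\big]\le\exp\big\{(b+1)\big(I(x)+k|x|+\psi(k)\big)+kd_b\big\}=e^{o(n)}.\tag{5.7}$$
Thus the probability handed over by the pursuit is small enough for steering to take over.

*The steering.* Choose integers $1=N_1<N_2<\cdots$ so sparse that, for $k\ge2$ and all $N\ge N_k$,
$$C_k\le e^{N/k},\qquad\sum_{n\le N}E\big[e^{V_k(n)};\tau\ge n\big]\le e^{N/k}.\tag{5.8}$$
This is possible by (5.7). Require also that $N_{k+1}\ge kN_k(k|y_0|+\psi(k))$. Since $I_k\le k|\cdot-y_0|$, this ensures that under every policy
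$$Ee^{V_k(N_k)}\le e^{N_{k+1}/k}.\tag{5.9}$$
Whenever $\tau<N_{k+1}$, the controller steers at level $k$ from time $\max\{\tau,N_k\}$ until time $N_{k+1}$. This completes the definition of the policy.

Let $k\ge2$, $N_k\le N\le N_{k+1}$ and $0<\theta\le1$. Apply Proposition 5.1 at the stopping time $\sigma=\min\{\max\{\tau,N_k\},N\}$. Conditional Jensen's inequality gives
$$Ee^{\theta V_k(N)}\le C_ke^{N/k}Ee^{\theta V_k(\sigma)}.$$
If $\sigma=n>N_k$, then $\tau\ge n$. Hence (5.8) yields
$$Ee^{\theta V_k(N)}\le e^{2N/k}\big(Ee^{\theta V_k(N_k)}+e^{N/k}\big).\tag{5.10}$$

First take $\theta=1$ and $N=N_{k+1}$. By (5.9),
$$Ee^{V_k(N_{k+1})}\le2e^{3N_{k+1}/k}.$$
Now apply (5.10) at level $k+1$, with $\theta=k/(k+1)$. Here $\theta I_{k+1}=F_{k+1}$, and $\theta I_{k+1}\le I_k$ by Lemma 5.1(i). Therefore
$$Ee^{NF_{k+1}(\overline X_N)}\le3e^{5N/k}\qquad\text{for }N_{k+1}\le N\le N_{k+2}.$$
Since the functions $F_k$ increase with $k$, (5.4) follows. $\square$

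**Proof of Theorem 4.1(ii):** Choose points $x_i$ such that the pairs $(x_i,I(x_i))$ form a dense subset of $\{(x,I(x)):I(x)<\infty\}$. Let $\pi_i$ be the policy of Proposition 5.2 for $x_i$. By (5.4),
$$B_i=\sup_ne^{-n/i}E^{\pi_i}e^{nF_i(\overline X_n)}<\infty.$$
Let $\pi$ draw an index $i$ at time zero with probability $w_i=c\,2^{-i}/(1+B_i)$, where $c$ is a normalizing constant, and then follow $\pi_i$.

Every $w_i$ is positive, so $\pi$ satisfies (5.5) at every $x_i$. By the choice of these points, the lower bound in (2.2) follows.

For the upper bound, fix $k$ and $l\ge k$. Then
$$E^\pi e^{nF_k(\overline X_n)}\le\sum_{i<l}E^{\pi_i}e^{nF_k(\overline X_n)}+c\,e^{n/l}\le e^{o(n)}+c\,e^{n/l}.$$
Letting $l\to\infty$ gives (5.4) for $\pi$. $\square$

**Remark:** Randomization cannot be dispensed with in general. If the sources are point masses, a non-randomized policy produces a deterministic sequence, and its rate function can take only the values $0$ and $\infty$.

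## 6 Extremal Large Deviations – Non-Convex Sets

The maximal decay rate for a Borel set $\Gamma$ is
$$D(\Gamma)=\sup_\pi\,\liminf_{n\to\infty}-\frac1n\log\mathbb P^\pi\{\overline X_n\in\Gamma\}.$$
We compare it with
$$R(\Gamma)=\sup\Big\{\inf_\Gamma I:\ I\text{ admissible}\Big\},$$
which involves only the two functions $\underline\Lambda$ and $\overline\Lambda$.

### 6.1 General Sets

**Theorem 6.1**

(i) *For every Borel set $\Gamma$, $\;R(\overline\Gamma)\le D(\Gamma)\le R(\Gamma^o)$.*

(ii) *Suppose $\mathbb H=\mathbb R^d$ and $\underline\Lambda(\lambda)/|\lambda|\to\infty$ as $|\lambda|\to\infty$. Let $\Gamma$ be non-empty and contained in the closure of its interior. Then $D(\Gamma)=R(\Gamma)$, and some policy satisfies*
$$\lim_{n\to\infty}\frac1n\log\mathbb P^\pi\{\overline X_n\in\Gamma\}=-R(\Gamma).$$

**Proof:** (i) The decay rate of a policy $\pi$ is at most $\inf_{\Gamma^o}I_\pi$, and $I_\pi$ is admissible. Conversely, a policy attaining an admissible $I$ has decay rate at least $\inf_{\overline\Gamma}I$.

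(ii) Let $I$ be admissible and $|x|\le L$. The vector $\lambda$ of Lemma 5.1(iii) satisfies $\underline\Lambda(\lambda)\le L|\lambda|$. Hence $|\lambda|\le c(L)$, with $c(L)$ independent of $I$ and $k$. By the last assertion of that lemma, $I_k$ is $c(L)$-Lipschitz on the ball of radius $L$. It also vanishes somewhere in the compact set $\{I_0=0\}$.

Letting $k\to\infty$, we see that the admissible functions are uniformly bounded and uniformly Lipschitz on each ball. In particular, each has the same infimum over $\Gamma^o$ as over $\overline\Gamma$. Moreover, some maximizing sequence $I^j$ for $R(\Gamma)$ converges locally uniformly. Its limit $I$ satisfies (a), and $I\ge R(\Gamma)$ on $\Gamma$.

To check (b), let $\lambda$ be a subgradient of $I$ at $x$, and let $\epsilon>0$. On a small closed ball around $x$, the function $I(y)-\langle\lambda,y\rangle+\epsilon|y-x|$ has $x$ as its only minimizer. Thus the minimizers $y_j$, on that ball, of
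$$I^j(y)-\langle\lambda,y\rangle+\epsilon\sqrt{|y-x|^2+1/j}$$
converge to $x$. For large $j$ they are interior, so $I^j$ has a subgradient at $y_j$ within $\epsilon$ of $\lambda$. Apply (b) to $I^j$, let $j\to\infty$, and then let $\epsilon\downarrow0$. It follows that $I$ is admissible, and Theorem 4.1 supplies the policy. $\square$

**Remarks:**

1. In the i.i.d. model, the growth condition in (ii) holds when every source gives positive probability to every half-space. Non-degenerate Normal sources are an example.
2. The gap in (i) is the usual one between open and closed sets. For the $\delta$-neighborhoods of any fixed set, monotonicity shows that it vanishes for all but countably many $\delta$.

### 6.2 The Scalar Case

Consider the i.i.d. model with $d=1$. For finite $a<b$, define
$$r(a,b)=\sup_{\alpha\le0\le\beta}\ \min_{0\le\theta\le1}\big\{\theta\alpha a+(1-\theta)\beta b-\underline\Lambda\big(\theta\alpha+(1-\theta)\beta\big)\big\}.\tag{6.1}$$
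For half-lines, put
$$r(-\infty,b)=\sup_{\beta\ge0}\{\beta b-\underline\Lambda(\beta)\},\qquad r(a,\infty)=\sup_{\alpha\le0}\{\alpha a-\underline\Lambda(\alpha)\}.$$

**Theorem 6.2** *Let $\Gamma$ be a non-empty closed proper subset of $\mathbb R$. Then $R(\Gamma)$ is the supremum of $r(a,b)$ over the connected components $(a,b)$ of $\mathbb R\setminus\Gamma$.*

**Proof:** Let $I$ be admissible, with $\inf_\Gamma I>r>0$. A zero of $I$ lies in some component $(a,b)$. Suppose first that this component is bounded, and put
$$g(\lambda)=\max_{a\le x\le b}\{\lambda x-I(x)\}.$$
This function is finite and convex, and $g(0)=0$. As $\lambda\to\infty$, the difference $g(\lambda)-\lambda b$ decreases to $-I(b)<-r$. Hence there is a $\beta>0$ with $g(\beta)=\beta b-r$. Similarly, there is an $\alpha<0$ with $g(\alpha)=\alpha a-r$.

For $\lambda\in[\alpha,\beta]$ we have $g(\lambda)\ge\max\{\lambda a,\lambda b\}-r$. The maximum defining $g(\lambda)$ is therefore attained inside $(a,b)$, at a point where $\lambda$ is a subgradient of $I$. Condition (b) gives $g(\lambda)\ge\underline\Lambda(\lambda)$. By convexity of $g$,
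$$\underline\Lambda\big(\theta\alpha+(1-\theta)\beta\big)\le\theta\alpha a+(1-\theta)\beta b-r\qquad(0\le\theta\le1).\tag{6.2}$$
Thus $r\le r(a,b)$. If $a=-\infty$, the same argument at $\beta$ alone gives $\underline\Lambda(\beta)\le\beta b-r$. The case $b=\infty$ is symmetric.

For the converse, a component $(-\infty,b)$ is handled by always sampling a source which minimizes $\Lambda_u(\beta)$, and similarly for $(a,\infty)$. Now let $(a,b)$ be bounded, and suppose (6.2) holds with $r>0$. Let $\ell$ be the affine function with $\ell(\alpha)=\alpha a-r$ and $\ell(\beta)=\beta b-r$. Its slope is
$$c=\frac{\beta b-\alpha a}{\beta-\alpha},$$
and $\underline\Lambda\le\ell$ on $[\alpha,\beta]$. Use the policy $\pi$ defined by
$$\lambda_n=\text{the point of }[\alpha,\beta]\text{ nearest to }\frac{S_n-nc}{\sqrt{n+1}},\qquad u_{n+1}\in\arg\min_u\Lambda_u(\lambda_n).\tag{6.3}$$

This choice of $\lambda_n$ is the regularized-leader rule of online learning. It attains the maximum in
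$$W_n=\max_{\alpha\le\lambda\le\beta}\Big\{\lambda S_n-n\ell(\lambda)-\tfrac12\sqrt{n+1}\,\lambda^2\Big\}.$$
Strong concavity gives
$$W_{n+1}-W_n\le\lambda_nX_{n+1}-\ell(\lambda_n)+\min\Big\{\frac{(X_{n+1}-c)^2}{2\sqrt{n+1}},\,(\beta-\alpha)|X_{n+1}-c|\Big\}.$$
Bounding the last term as in Proposition 5.1, we get $E^\pi[e^{W_{n+1}-W_n}\mid\mathcal F_n]\le1+O((n+1)^{-1/2})$. Hence $E^\pi e^{W_n}\le e^{O(\sqrt n)}$, and so
$$E^\pi e^{\lambda S_n}\le e^{n\ell(\lambda)+O(\sqrt n)}\qquad\text{for }\lambda=\alpha,\beta.$$
By Chebyshev's inequality, $I_\pi(x)\ge r+\max\{\alpha(x-a),\beta(x-b)\}$, which is at least $r$ outside $(a,b)$. Since $I_\pi$ is admissible, $R(\Gamma)\ge r$. $\square$

**Example 6.1.** Take the sources $\mathcal N(-1,\sigma^2)$ and $\mathcal N(1,\sigma^2)$ of [14, Example 5.2], and let $\Gamma=\{|x|\ge t\}$ with $t>0$. Here $\underline\Lambda(\lambda)=\sigma^2\lambda^2/2-|\lambda|$. With $\gamma=\max\{-\alpha,\beta\}$, the minimum in (6.1) is at most $\gamma t-\max\{0,\underline\Lambda(\gamma)\}$, and equality holds when $\alpha=-\beta$. Optimizing over $\gamma$ gives
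$$D(\Gamma)=\begin{cases}2t/\sigma^2,&t\le1,\\(t+1)^2/(2\sigma^2),&t\ge1.\end{cases}$$
The policy (6.3) attains this rate. The bound of [14, Corollary 5.1] equals $(t+1)^2/(2\sigma^2)$ for all $t$, so it is tight exactly when $t\ge1$.

### 6.3 Two Examples in the Plane

The first example shows that non-convex rate functions are essential.

**Example 6.2.** Let $e_1,e_2,e_3$ be unit vectors in $\mathbb R^2$ with sum zero, and let source $u$ produce $\pm e_u$ with equal probabilities. Denote by $\kappa$ the Legendre transform of $\log\cosh$. Let $T$ be the union of the three segments $[0,e_u]$, and define
$$I(te_u)=\kappa(t)\quad(0\le t\le1),\qquad I=\infty\ \text{ off }T.$$

Near any non-zero point of $T$, the function $I$ coincides with some $\Lambda_u^*$. A subgradient at the origin satisfies $\langle\lambda,e_u\rangle\le0$ for all three $u$, so it is zero. By Corollary 4.1, $I$ is attainable. Hence $\Gamma_\delta=\{x:\operatorname{dist}(x,T)\ge\delta\}$ has $D(\Gamma_\delta)=\infty$ for every $\delta>0$.

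In contrast, let $G$ be convex and attainable, with $G\ge r>0$ on $\Gamma_\delta$. Its only zero is the origin, since $I_0(x)\ge|x|^2/2$. The convex set $\{G<r\}$ lies within $\delta$ of $T$. It cannot meet both $\{\langle e_1,x\rangle>6\delta\}$ and $\{\langle e_2,x\rangle>6\delta\}$. Otherwise it would contain a point within $\delta$ of $\frac52\delta(e_1+e_2)$, and this last point is more than $2\delta$ away from $T$.

Suppose it misses the first half-plane. Convexity gives $G(x)\ge r\langle e_1,x\rangle/(6\delta)$ on that half-plane, so $G^*(re_1/(6\delta))\le r$. By Corollary 4.1(ii),
$$\log\cosh\frac r{12\delta}\le r,$$
which forces $r=O(\delta^2)$ as $\delta\downarrow0$. Thus convex rate functions give rates tending to zero, while the optimal rate is infinite.

The second example shows that no policy need attain the horizon-dependent rate. It adapts the classical example which separates approachability from weak approachability [3, 16].

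**Example 6.3.** Source 1 produces $(1,0)$ or $(1,1)$ with equal probabilities, and source 2 produces $(0,0)$. Let $\Gamma$ be the set of points at distance at least $1/20$ from both of the segments
$$\{\tfrac12\}\times[0,\tfrac14]\qquad\text{and}\qquad\{1\}\times[\tfrac14,1].$$

If the horizon $n$ is known, use source 1 for $\lfloor n/2\rfloor$ steps. Then switch to source 2 if the second coordinate of the sum is at most $n/4$, and otherwise keep source 1. For large $n$, this makes $\{\overline X_n\in\Gamma\}$ impossible.

Now fix one policy and a large $n$. If $\overline X_n$ is near the first segment, consider the event that every sample from source 1 during $(n,10n]$ equals $(1,1)$. If it is near the second, use $(1,0)$ instead. Each event has conditional probability at least $2^{-9n}$, and it forces the sample mean to enter $\Gamma$ by time $10n$. Hence $\sum_{j=n}^{10n}\mathbb P^\pi\{\overline X_j\in\Gamma\}\ge2^{-9n}$, and $D(\Gamma)\le9\log2$.

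## 7 Markov Chains, Empirical Distributions and Martingales

### 7.1 Controlled Markov Chains

Suppose $\mathcal Z$ and $\mathcal U$ are finite, Assumption A holds, and the state process is irreducible under every stationary policy $q(u\mid z)$. Let $\Lambda_q(\lambda)$ be the logarithm of the Perron root of the matrix
$$M_q(z,z')=E_z^q\big[e^{\langle\lambda,X_1\rangle};Z_1=z'\big].$$

**Proposition 7.1** *Assumption B holds, with $\underline\Lambda=\min_q\Lambda_q$ and $\overline\Lambda=\max_q\Lambda_q$. Hence Theorems 4.1 and 6.1 apply. When $\mathbb H=\mathbb R^d$, Corollary 4.1 holds as stated.*

**Proof:** We use the policy improvement argument of Howard and Matheson [9]. Fix $\lambda$, let $f$ minimize $\Lambda_f(\lambda)$ over the non-randomized stationary policies, and let $v>0$ be a right Perron vector of $M_f$.

Suppose that changing the action at one state $z$ gives a policy $g$ with $(M_gv)(z)<e^{\Lambda_f(\lambda)}v(z)$. Then $M_gv\le e^{\Lambda_f(\lambda)}v$, strictly at $z$. Multiplying by the positive left Perron vector of $M_g$ gives $\Lambda_g(\lambda)<\Lambda_f(\lambda)$, a contradiction. Therefore
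$$e^{\langle\lambda,S_n\rangle-n\Lambda_f(\lambda)}v(Z_n)$$
is a submartingale under every policy, and a martingale under $f$. This identifies $\underline\Lambda$. The argument for $\overline\Lambda$ is symmetric.

Finally, $\Lambda_q(\lambda)$ is convex in $\lambda$ and continuous in $q$, so the proof of Corollary 4.1 applies. $\square$

Taking $X_n$ to be the indicator vector of $(Z_{n-1},u_n)$ gives all the large deviation principles which the state-action frequencies can satisfy.

### 7.2 Empirical Distributions

Let the i.i.d. or Markov model produce observations $Y_n$ in a Polish space, with empirical distribution $L_n$. Choose a sequence of continuous functions $f_i$, bounded by $1$, which determines weak convergence. The map
$$\Phi(\nu)=\Big(2^{-i}\int f_i\,d\nu\Big)_{i\ge1}$$
is a homeomorphism from the probability measures onto a subset of $\ell^2$. With $X_n=\Phi(\delta_{Y_n})$ we have $\overline X_n=\Phi(L_n)$. Assumption A holds with $K=\{x:|x_i|\le2^{-i}\text{ for all }i\}$, and Assumption B holds by Proposition 7.1.

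**Corollary 7.1** *Let $I$ be a non-negative function on the probability measures, with weakly compact level sets. Then $I$ is the rate function of $L_n$ under some policy if and only if $I\circ\Phi^{-1}$, extended by $+\infty$, is admissible.*

**Proof:** The extension has compact level sets, so it is lower semi-continuous. The open and closed subsets of the image of $\Phi$ are the traces of those of $\ell^2$. The two large deviation principles are therefore equivalent, and Theorem 4.1 applies. $\square$

### 7.3 Martingales with Bounded Increments

In this case condition (b) has an elementary form. Recall that $\kappa$ is the Legendre transform of $\log\cosh$.

**Corollary 7.2** *Let $I:\mathbb R^d\to[0,\infty]$ be lower semi-continuous. There is a martingale $S_n$, with $S_0=0$ and $|S_n-S_{n-1}|\le1$, such that $S_n/n$ has rate function $I$, if and only if*
$$I(0)=0,\qquad I(x)\ge\kappa(|x|),\qquad I(tx)\le tI(x)\quad\text{for all }x\text{ and }0<t\le1.$$

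**Proof:** Take one state, and let $\mathcal U$ be the set of mean-zero laws on the unit ball. The policies generate exactly the laws of these martingales. Here $\underline\Lambda=0$ and $\overline\Lambda(\lambda)=\log\cosh|\lambda|$. Thus (a) is the second condition, and the zero of an admissible function must be the origin. Condition (b) reads $\langle\lambda,x\rangle\ge I(x)$.

If $I(tx)\le tI(x)$, then (b) follows by taking $y=tx$ in the definition of a subgradient and letting $t\uparrow1$.

Conversely, let $I$ be admissible, and put $\varphi(t)=I_k(tx)$. This function is Lipschitz. By Lemma 5.1(iii), $t\varphi'(t)\ge\varphi(t)$ wherever the derivative exists. Hence $\varphi(t)/t$ is non-decreasing, so $I_k(tx)\le tI_k(x)$. Now let $k\to\infty$. $\square$

## 8 Concluding Remarks

Three questions remain. In dimension two and higher, $R(\Gamma)$ is the value of a variational problem, and it would be useful to identify further sets for which it has a formula like (6.1). Assumption B excludes Markov models in which the extremal growth rates depend on the initial state, and a criterion for these would have to account for transitions between recurrent classes. Finally, the policy of Section 5 uses coin tosses, whereas the scalar policy (6.3) does not. We have not determined which rate functions are attainable without randomization when the sources are non-degenerate.

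## References

[1] Altman, E. and Zeitouni, O. (1994). "Rate of convergence of empirical measures and costs in controlled Markov chains and transient optimality," *Math. Oper. Res.* **19**, pp. 955–974.

[2] Bertsekas, D.P. and Shreve, S.E. (1978). *Stochastic Optimal Control: The Discrete Time Case,* Academic Press, New York.

[3] Blackwell, D. (1956). "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.* **6**, pp. 1–8.

[4] Clarke, F.H., Ledyaev, Yu.S., Sontag, E.D. and Subbotin, A.I. (1997). "Asymptotic controllability implies feedback stabilization," *IEEE Trans. Automat. Control* **42**, pp. 1394–1407.

[5] Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications,* 2nd ed., Springer, New York.

[6] Derman, C. (1970). *Finite State Markovian Decision Processes,* Academic Press, New York.

[7] Feng, J. and Kurtz, T.G. (2006). *Large Deviations for Stochastic Processes,* American Mathematical Society, Providence.

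[8] Franchini, S. (2017). "Large deviations for generalized Polya urns with arbitrary urn function," *Stochastic Process. Appl.* **127**, pp. 3372–3411.

[9] Howard, R.A. and Matheson, J.E. (1972). "Risk-sensitive Markov decision processes," *Management Sci.* **18**, pp. 356–369.

[10] Komiyama, J., Tsuchiya, T. and Honda, J. (2022). "Minimax optimal algorithms for fixed-budget best arm identification," *Advances in Neural Information Processing Systems* **35**.

[11] Mannor, S. and Tsitsiklis, J.N. (2005). "On the empirical state-action frequencies in Markov decision processes under general policies," *Math. Oper. Res.* **30**, pp. 545–561.

[12] Nitinawarat, S., Atia, G. and Veeravalli, V.V. (2013). "Controlled sensing for multihypothesis testing," *IEEE Trans. Automat. Control* **58**, pp. 2451–2464.

[13] Phelps, R.R. (1993). *Convex Functions, Monotone Operators and Differentiability,* 2nd ed., Springer, Berlin.

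[14] Shimkin, N. (1993). "Extremal large deviations in controlled i.i.d. processes with applications to hypothesis testing," *Adv. Appl. Prob.* **25**, pp. 875–894.

[15] Spinat, X. (2002). "A necessary and sufficient condition for approachability," *Math. Oper. Res.* **27**, pp. 31–44.

[16] Vieille, N. (1992). "Weak approachability," *Math. Oper. Res.* **17**, pp. 781–791.

[17] Vijayan, S. (2025). "Towards minimax optimal algorithms for active simple hypothesis testing," arXiv:2504.19014.

[18] Wang, P.-A., Tzeng, R.-C. and Proutiere, A. (2023). "Best arm identification with fixed budget: a large deviation perspective," arXiv:2312.12137.
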